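\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,url}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Viol}{\mathrm{Viol}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Step}{\textnormal{\textsc{Step}}}

\begin{document}
\title{Mirror Descent and Online Optimization with Noisy Functional Constraints: the Value of Non-Productive Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Optimization with Noisy Functional Constraints}
\institute{}
\maketitle

\begin{abstract}
We study online minimization of $N$ convex Lipschitz functionals on a compact convex set. The convex constraints are fixed, but are observed only through bounded unbiased estimates of their values and subgradients. An observation made in addition to those at the decisions is a non-productive step. For an arbitrary prox-structure we give a method which, with high probability, has regret $O(\sqrt N)$ and keeps every decision $\varepsilon$-feasible. It makes $\tilde O(\varepsilon^{-2})$ non-productive steps in total, which up to logarithms is the cost of testing one point. We then find, up to logarithms and in the worst case over the dimension and the number of constraints, what any budget $J$ of non-productive steps can achieve. At regret of order $R$, where $\sqrt N\le R\le cN$ and $c$ is a small constant, the optimal sum of positive constraint violations is $N/\sqrt{J+(NR^2)^{1/3}}$. If a point with a small constant feasibility margin is known, and all decisions must be feasible with high probability, then the optimal regret is $\sqrt N+N/\sqrt{J+N^{3/4}}$. Without non-productive steps this is of order $N^{5/8}$.
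\end{abstract}

\section{Introduction}

In online convex optimization, decisions are taken while the data that define the losses are still arriving \cite{Hazan}. The decisions are often restricted by conditions on averages, such as the expected risk of a portfolio or the mean load of a network link. Such conditions can be sampled but cannot be evaluated exactly. This paper deals with the problem
\begin{equation}\label{problem}
\frac1N\sum_{i=1}^N f_i(x)\to\min_{x\in Q}\qquad\text{s.t.}\qquad g(x):=\max_{1\le l\le m}g_l(x)\le0,
\end{equation}
where all functionals are convex and Lipschitz. Each $f_i$ reveals one subgradient, after the $i$-th decision $x_i$ has been taken. The values and subgradients of the $g_l$ are observed with noise.

Titov, Stonyakin, Gasnikov and Alkousa \cite{TSGA} studied \eqref{problem} with exact information. The \emph{productive} steps of their method are the decisions. The \emph{non-productive} steps only consult the constraints and incur no loss. One may think of a plant that can run trials between production runs. With noise, a single trial no longer tells whether a setting is admissible. We ask how many trials are needed to keep every production run admissible, and what is lost when fewer are available.

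Switching between the two kinds of steps goes back to Polyak \cite{Polyak}. For a tolerance $\varepsilon$ of order $N^{-1/2}$, the number of non-productive steps is bounded in \cite{TSGA} by $O(N)$ if the regret happens to be non-negative, and by $O(N^2)$ otherwise; see also \cite{Savchuk}. Stochastic switching methods for offline problems use exact or sufficiently accurate values of the constraints \cite{Bayandina,LanZhou,Tiapkin}. If such a value is obtained by averaging at each decision, the total cost is of order $N\varepsilon^{-2}$, that is, $N^2$.

Another line of work allows one observation per round and bounds a signed sum of constraint values, in which violations and surpluses cancel. Bounds $\tilde O(\sqrt N)$ on this sum and on the regret were proved in \cite{YuNeelyWei} under the Slater condition, and recently in \cite{YuLeeLee} without it. For time-varying noisy constraints, Aggarwal \cite{Aggarwal} controls the signed sum over every interval, and shows that the regret and the sum of positive parts cannot both be polynomially sublinear. Feasibility in every round is known for fixed linear constraints with a strictly feasible point, with regret $\tilde O(n\sqrt N)$ in dimension $n$ \cite{Hutchinson}. Replacing a general convex constraint by its empirical mean also brings in the dimension, since uniform convergence requires $\Omega(n)$ samples \cite{Feldman}. Our bounds depend on the dimension only through the prox-structure.

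The main tool is a variant of Mirror Descent whose trajectory splits into $\tilde O(r^{-2})$ pieces of diameter $r$, at all relevant scales $r$ at once. Noisy constraints are cheap to track along such a trajectory. Several ingredients are known. The underlying scheme is dual averaging \cite{Nesterov}. That the oscillation of a path can be turned into profit is familiar from game-theoretic probability \cite{Vovk}. Our restart rule is a discrete form of the exponential penalty of Sinha and Vaze \cite{SinhaVaze}. The estimates of the constraints are multilevel Monte Carlo estimates \cite{Giles}, with differences sampled at a random point of a segment as in \cite{Cutkosky}.

Section 2 fixes the model. Section 3 introduces the variant of Mirror Descent. Sections 4 and 5 treat the problem with and without non-productive steps, and Section 6 proves the lower bound. The results hold for a bounded unbiased oracle and known $N$, Lipschitz constant and prox-radius. They are as follows:
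\begin{itemize}
\item with high probability, regret $O(\sqrt N)$ and $g(x_i)\le\varepsilon$ for all $i$ are attained with $\tilde O(\varepsilon^{-2})$ non-productive steps, with no Slater condition and no assumption on the sign of the regret (Theorem \ref{th:main});
\item with $J$ non-productive steps and regret of order $R\in[\sqrt N,cN]$, the optimal value of $\sum_i[g(x_i)]_+$ is $\tilde\Theta\big(N/\sqrt{J+(NR^2)^{1/3}}\big)$ (Corollary \ref{cor:minimax});
\item if a point with a fixed feasibility margin $\sigma\le1/4$ is known, and all decisions must be feasible with high probability, the optimal regret is $\tilde\Theta\big(\sqrt N+N/\sqrt{J+N^{3/4}}\big)$ (Corollary \ref{cor:minimax}).
\end{itemize}
Here ``optimal'' refers to the worst case over the dimension and over $m$. The lower bound uses up to $N^{1/3}$ constraints and a dimension polynomial in $N+J$.

\section{Problem Statement and Basic Facts on Mirror Descent}

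Let $Q$ be a compact convex subset of a finite-dimensional normed space $(E,\|\cdot\|)$, and let $\|\cdot\|_*$ be the dual norm. Let $d:Q\to[0,\Theta_0^2]$ be continuous and $1$-strongly convex, with $\min_Q d=0$. The functionals $f_i$ and $g_l$ are convex on $Q$, and $X=\{x\in Q:g(x)\le0\}$ is not empty.

A \emph{call} of the oracle at $y\in Q$ returns pairs $(\gamma_l,\zeta_l)$, $l=1,\dots,m$, such that, conditionally on everything that precedes the answer,
\begin{equation}\label{oracle}
\Ex\gamma_l=g_l(y),\quad \Ex\zeta_l\in\partial g_l(y),\quad |\gamma_l|\le M\Theta_0,\quad \|\zeta_l\|_*\le M .
\end{equation}
In round $i=1,\dots,N$ a method may first make calls at arbitrary points. These are its non-productive steps. It then makes a productive step: it chooses $x_i\in Q$, and receives a subgradient $\nabla f_i(x_i)$ of norm at most $M$ and one answer of the oracle at $x_i$. The functional $f_i$ may be chosen with knowledge of the past and of $x_i$. We put
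$$
\Reg=\max_{u\in X}\sum_{i=1}^N\big(f_i(x_i)-f_i(u)\big),\qquad \Viol=\sum_{i=1}^N[g(x_i)]_+ .
$$

Dividing the norm by $\Theta_0$, the function $d$ by $\Theta_0^2$ and the functionals by $M\Theta_0$, we assume from now on that $M=\Theta_0=1$. Then $Q$ has diameter at most $2\sqrt2<3$, and each $g_l$ is $1$-Lipschitz with $|g_l|\le1$. The failure probability is denoted by $\delta\in(0,1)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of the logarithms of $N$, $J$, $m$, $1/\varepsilon$ and $1/\delta$.

For $z\in E^*$ let
$$
\psi(z)=\min_{u\in Q}\{\langle z,u\rangle+d(u)\},
$$
and let $\chi(z)$ be the minimizer. Note that $\psi(0)=0$. We use two standard facts.

\begin{lemma}\label{lem:prox}
For all $z,p\in E^*$ and $u\in Q$,
\begin{align}
\langle z,u\rangle+d(u)&\ge\psi(z)+\tfrac12\|u-\chi(z)\|^2,\label{strong}\\
\psi(z+p)&\ge\psi(z)+\langle p,\chi(z)\rangle-\tfrac12\|p\|_*^2.\label{smooth}
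\end{align}
\end{lemma}
The first inequality is strong convexity at a minimizer. The second follows by adding $\langle p,u\rangle$ to it and minimizing over $u$.

\begin{lemma}\label{lem:azuma}
Let $\xi_t$ be martingale differences with $|\xi_t|\le c_t$, where $c_t$ is predictable, and let $a,\Lambda>0$. With probability at least $1-e^{-\Lambda}$,
$$
\sum_{t\le T}\xi_t\le\frac a2\sum_{t\le T}c_t^2+\frac\Lambda a\qquad\text{for all }T.
$$
\end{lemma}
This is the maximal inequality for the non-negative supermartingale $\exp\big(a\sum\xi_t-\frac{a^2}2\sum c_t^2\big)$.

\section{Mirror Descent with Pooling}

Fix $\rho\in(0,1]$, an integer $L$ with $2^L\ge2N$, and $\Lambda\ge1$. Put
$$
r_j=\rho2^{-j},\qquad \kappa=\frac1{100\Lambda},\qquad w_0=\dots=w_{L-1}=\frac1{2L},\qquad w_L=\frac12 .
$$
Algorithm \ref{alg:pool} keeps vectors $b_0,\dots,b_L\in E^*$, and its \emph{current point} is $x=\chi(b_L)$. New subgradients enter only $b_L$. When two neighboring points $\chi(b_j)$ and $\chi(b_{j+1})$ move apart, the vectors $b_j,\dots,b_L$ are averaged. We shall see that every such \emph{pooling} lowers the regret bound.

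The algorithm is driven by the procedure $\Step(v,\lambda,\zeta)$. Here $v$ is a subgradient of a loss; we require that $\|v\|_*\le1$ and that $v\ne0$ at most $N$ times. The number $\lambda\in[0,1]$ is chosen before the random vector $\zeta$ is drawn, and $\|\zeta\|_*\le1$. A pair $(\lambda,\zeta)$ with $\lambda>0$ is called a \emph{correction}. It is \emph{valid} if the conditional mean $\bar\zeta$ of $\zeta$ satisfies
\begin{equation}\label{valid}
\langle\bar\zeta,x-u\rangle\ge\lambda/2\qquad\text{for all }u\in X .
\end{equation}

\begin{algorithm}[t]
\caption{Mirror Descent with Pooling: the Procedure $\Step(v,\lambda,\zeta)$}
\label{alg:pool}
\begin{algorithmic}[1]
\REQUIRE $N,\rho,L,\Lambda$; initially $b_0=\dots=b_L=0$, $S=0$, $\eta=N^{-1/2}$
\STATE $p:=\eta v+\kappa\lambda\zeta$; \ $b_L:=b_L+2p$; \ $S:=S+\kappa\lambda^2/4$; \ $j:=L-1$;
\WHILE{$j\ge0$ and $\|\chi(b_{j+1})-\chi(b_j)\|>r_j/4$}
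\STATE pooling at level $j$: replace each of $b_j,\dots,b_L$ by $\sum_{k\ge j}w_kb_k\big/\sum_{k\ge j}w_k$;
\STATE $S:=S+r_j^2/(128L)$; \ $j:=j-1$;
\ENDWHILE
\IF{$S\ge15$}
\STATE restart: $\eta:=\eta/2$; \ $b_0:=\dots:=b_L:=0$; \ $S:=0$;
\STATE halt if this is the $L$-th restart;
\ENDIF
\end{algorithmic}
\end{algorithm}

If the algorithm halts, any method built on it takes a fixed point as all remaining decisions and makes no more non-productive steps.

\paragraph{Epochs.} Restarts divide the run into at most $L$ \emph{phases}. For $0\le j<L$, the executions of \Step{} that contain a restart or a pooling at level $j$ divide the run into \emph{$j$-epochs}. Let $T_j$ be the number of $j$-epochs. A pooling at level $j-1$ can only follow a pooling at level $j$ in the same execution. Hence every $j$-epoch lies inside a $(j-1)$-epoch, and $b_j$ is constant during a $j$-epoch.

After each execution we have $\|\chi(b_{j+1})-\chi(b_j)\|\le r_j/4$ for all $j$. Indeed, this distance is zero at the pooled levels, it has passed the test at the level where the loop stopped, and it is unchanged at the lower levels. Therefore $\|x-\chi(b_j)\|\le r_j/2$, and any two current points of one $j$-epoch are within $r_j$ of each other.

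One execution increases $S$ by less than $1$, so $S\le16$ at all times. Since $\sum_jr_j^2\le2$, summation over the phases gives
\begin{equation}\label{counts}
\sum_{j=0}^{L-1}T_jr_j^2\le L(2+16\cdot128L)\le2050L^2,\qquad \sum_t\lambda_t^2\le6400L\Lambda .
\end{equation}

\paragraph{Regret within a phase.} Consider an initial part of a phase. Let $t$ run over its executions of \Step, let $x^t$ be the current point before execution $t$, and let $P_j$ be the number of poolings at level $j$. Put $W=\sum_jw_j\psi(b_j)$, so that initially $W=0$.

By \eqref{smooth}, line 1 changes $W$ by at least $\langle p_t,x^t\rangle-\|p_t\|_*^2$. Consider a pooling at level $j$, with mean $\bar b$ and $y=\chi(\bar b)$. By \eqref{strong},
\begin{align*}
\sum_{k\ge j}w_k\psi(\bar b)&=\sum_{k\ge j}w_k\big(\langle b_k,y\rangle+d(y)\big)\\
&\ge\sum_{k\ge j}w_k\psi(b_k)+\frac1{4L}\big(\|y-\chi(b_j)\|^2+\|y-\chi(b_{j+1})\|^2\big).
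\end{align*}
The last bracket is at least $\frac12(r_j/4)^2$, so the pooling increases $W$ by at least $r_j^2/(128L)$. Poolings preserve $\sum_jw_jb_j$, which therefore equals $\sum_tp_t$. Thus $W\le\langle\sum_tp_t,u\rangle+1$ for every $u\in Q$, and
\begin{equation}\label{key}
\sum_t\langle p_t,x^t-u\rangle\le1+\sum_t\|p_t\|_*^2-\frac1{128L}\sum_jP_jr_j^2 .
\end{equation}

Write $\Sigma=\sum_t\lambda_t^2$. Since $\eta^2N\le1$, we have $\sum_t\|p_t\|_*^2\le2+2\kappa^2\Sigma$. To treat the noise $q_t=\kappa\lambda_t(\bar\zeta_t-\zeta_t)$ we use an auxiliary sequence, as in \cite{NJLS}. Let $y^t=\chi(\sum_{s<t}q_s)$. By \eqref{smooth},
$$
\sum_t\langle q_t,y^t-u\rangle\le1+2\kappa^2\Sigma\qquad\text{for all }u\in Q.
$$
The numbers $\langle q_t,x^t-y^t\rangle$ are martingale differences bounded by $6\kappa\lambda_t$. Apply Lemma \ref{lem:azuma} with $a=\Lambda$ to each phase. Outside an event of probability at most $Le^{-\Lambda}$, every initial part of every phase satisfies
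$$
\sum_t\langle q_t,x^t-y^t\rangle\le1+18\Lambda\kappa^2\Sigma .
$$
Suppose that all corrections are valid, and let $u\in X$. We have $\eta v_t=p_t+q_t-\kappa\lambda_t\bar\zeta_t$ and $22\Lambda\kappa^2\le\kappa/4$. So \eqref{valid} and the last three displays give
\begin{equation}\label{phase}
\eta\sum_t\langle v_t,x^t-u\rangle\le5+22\Lambda\kappa^2\Sigma-\frac\kappa2\Sigma-\frac1{128L}\sum_jP_jr_j^2\le5-S .
\end{equation}

\paragraph{Summation over the phases.} In phase $k=0,1,\dots$ we have $1/\eta=2^k\sqrt N$. By \eqref{phase}, this phase contributes at most $5\cdot2^k\sqrt N$ to $\sum_t\langle v_t,x^t-u\rangle$. If it ends with a restart, it contributes at most $-10\cdot2^k\sqrt N$, which offsets the bound for the next phase. Hence, over the whole run,
\begin{equation}\label{linreg}
\sum_t\langle v_t,x^t-u\rangle\le5\sqrt N\qquad\text{for all }u\in X .
\end{equation}
No phase contributes less than $-3N$, and $2^{L-1}\ge N$. So phase $L-1$ does not end with a restart. We have proved the following.

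\begin{theorem}\label{th:pool}
In Algorithm \ref{alg:pool} the epochs are nested, the current points of any $j$-epoch form a set of diameter at most $r_j$, and \eqref{counts} holds on every run. Outside an event of probability at most $Le^{-\Lambda}$, if all corrections are valid, then the algorithm does not halt and \eqref{linreg} holds.
\end{theorem}

\begin{remark}
The decision $x_i$ need not be the current point $\hat x_i$ of round $i$. If $v=\nabla f_i(x_i)$, then $f_i(x_i)-f_i(u)\le\langle v,\hat x_i-u\rangle+\|x_i-\hat x_i\|$. So \eqref{linreg} implies
\begin{equation}\label{shift}
\Reg\le5\sqrt N+\sum_{i=1}^N\|x_i-\hat x_i\| .
\end{equation}
\end{remark}

\section{Online Optimization for the Case When Non-Productive Steps Are Allowed}

We now attach \emph{testers} to Algorithm \ref{alg:pool}. A tester has an accuracy $\varepsilon\in(0,1]$ and convex functionals $\phi_1,\dots,\phi_m$ that are non-positive on $X$. Its oracle is unbiased as in \eqref{oracle}, with $|\gamma_l-\phi_l(y)|\le2$ and $\|\zeta_l\|_*\le1$. The main example is $\phi_l=g_l$.

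Let $k\ge0$ be the least index with $r_k\le\varepsilon/24$. For $j=0,\dots,k$ the tester keeps an \emph{anchor} $a_j$ and a list of vectors in $\mathbb R^m$. The anchor is the current point at the first time the tester was consulted in the present $j$-epoch. List $j\ge1$ estimates $\phi_l(a_j)-\phi_l(a_{j-1})$, and list $0$ estimates $\phi_l(a_0)$. List $j$ is \emph{full} when it has $n_j$ entries, where
$$
n_0=\big\lceil8\Lambda(12/\varepsilon)^2\big\rceil,\qquad n_j=\big\lceil8\Lambda(24Lr_{j-1}/\varepsilon)^2\big\rceil\quad(1\le j\le k).
$$
Fine anchors change often but need few samples, and coarse anchors need many samples but change rarely. When consulted, the tester either accepts the current point or requests one call (Algorithm \ref{alg:test}).

\begin{algorithm}[t]
\caption{One Consultation of a Tester at the Current Point $x$}
\label{alg:test}
\begin{algorithmic}[1]
\STATE for each $j\le k$ such that this is the first consultation in the present $j$-epoch, put $a_j:=x$ and start a new empty list $j$;
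\IF{some list $j\ge1$ is not full}
\STATE segment call: draw $y$ uniformly from $[a_{j-1},a_j]$, call the oracle at $y$, and append $(\langle\zeta_l,a_j-a_{j-1}\rangle)_{l\le m}$ to list $j$;
\ELSE
\STATE $D:=$ the sum of the means of lists $1,\dots,k$;
\IF{list $0$ is not full}
\STATE value call: call the oracle at $x$ and append $(\gamma_l-D_l)_{l\le m}$ to list $0$;
\ELSE
\STATE $\hat\phi:=D+{}$ the mean of list $0$;
\IF{$\hat\phi_l>3\varepsilon/4$ for some $l$}
\STATE fix such an $l$, call the oracle at $x$, and issue the correction $(\varepsilon,\zeta_l)$;
\ELSE
\STATE accept $x$;
\ENDIF
\ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

Several testers may share one run of Algorithm \ref{alg:pool}. Each correction is passed to \Step{} at once, and there are no other corrections. We require, for the accuracy $\varepsilon$ of every tester,
\begin{equation}\label{params}
2^L\ge\max\Big\{2N,\ \frac1\rho,\ \frac{48}\varepsilon,\ \text{number of testers}\Big\},\qquad \Lambda=4L+9+\ln\frac m\delta .
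\end{equation}
Then $k\le L-1$ and $r_k\ge2^{-L}$. By Theorem \ref{th:pool}, for $j\ge1$ the points $a_{j-1}$, $a_j$ and $x$ are within $r_{j-1}$ of each other. Also $\|x-a_k\|\le r_k$.

\paragraph{The number of calls.} A tester starts at most $T_j$ lists at level $j$. For $1\le j\le k$ we have $r_{j-1}>\varepsilon/24$, so $n_j=O(\Lambda L^2r_j^2/\varepsilon^2)$. By \eqref{counts}, the numbers of segment calls, value calls and corrections are at most
$$
\sum_{j=1}^kT_jn_j=O\Big(\frac{L^4\Lambda}{\varepsilon^2}\Big),\qquad T_0n_0=O\Big(\frac{L^2\Lambda}{\rho^2\varepsilon^2}\Big),\qquad \frac{6400L\Lambda}{\varepsilon^2},
$$
respectively.

\paragraph{Accuracy.} The function $\varphi(s)=\phi_l(a_{j-1}+s(a_j-a_{j-1}))$ is convex and Lipschitz on $[0,1]$. At almost every $s$, any subgradient of $\phi_l$ applied to $a_j-a_{j-1}$ gives $\varphi'(s)$. Hence the $l$-th coordinate of a new entry of list $j\ge1$ has conditional mean $\phi_l(a_j)-\phi_l(a_{j-1})$. Its deviation from this mean is at most $2r_{j-1}$. For list $0$ we consider instead the deviations $\gamma_l-\phi_l(x)$, which are at most $2$.

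Fix a tester, a coordinate $l$ and a list, numbering the lists in order of creation. If the list has level $j$, divide its deviations by their bound and by $\sqrt{n_j}$. Apply Lemma \ref{lem:azuma} with $a=\sqrt{2\Lambda}$ and with both signs. With probability at least $1-2e^{-\Lambda}$, if the list becomes full, then its mean deviation has absolute value at most $\varepsilon/(24L)$ for $j\ge1$, and at most $\varepsilon/12$ for $j=0$.

By \eqref{counts}, a tester starts at most $2050L^24^L$ lists. So all these exceptional events, together with that of Theorem \ref{th:pool}, have probability at most
$$
(L+4100\,mL^28^L)e^{-\Lambda}\le\delta .
$$
Outside them, whenever $D$ is computed,
$$
\big|D_l-(\phi_l(x)-\phi_l(a_0))\big|\le\frac{k\varepsilon}{24L}+r_k\le\frac\varepsilon{12}.
$$
Each entry of list $0$ is thus within $\varepsilon/12$ of $\phi_l(a_0)+(\gamma_l-\phi_l(x))$. The mean of a full list $0$ is then within $\varepsilon/6$ of $\phi_l(a_0)$, and $|\hat\phi_l-\phi_l(x)|\le\varepsilon/4$. It follows that an accepted point satisfies $\max_l\phi_l(x)\le\varepsilon$. At a correction we have $\langle\bar\zeta_l,x-u\rangle\ge\phi_l(x)-\phi_l(u)>\varepsilon/2$ for all $u\in X$, so the correction is valid. We collect these facts.

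\begin{lemma}\label{lem:test}
Assume \eqref{params} and put $B=C_0L^4\Lambda$, where $C_0\ge1$ is a sufficiently large absolute constant.
\begin{enumerate}
\item On every run, a tester of accuracy $\varepsilon$ makes at most $B/(\rho\varepsilon)^2$ calls. At most $B/\varepsilon^2$ of them are made away from the current point, and these are within $\rho$ of it. Every call is made in the convex hull of the points where the tester has been consulted.
\item With probability at least $1-\delta$, Algorithm \ref{alg:pool} does not halt, \eqref{linreg} holds, and every tester accepts only points with $\max_l\phi_l(x)\le\varepsilon$.
\end{enumerate}
\end{lemma}

Algorithm \ref{alg:switch} is the switching scheme in which the check $g(x)\le\varepsilon$ is done by one tester. It does not use the answers of the oracle at productive steps. Lemma \ref{lem:test} and \eqref{shift} give its guarantee directly.

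\begin{algorithm}[t]
\caption{Online Optimization with Noisy Constraints: Switching Scheme}
\label{alg:switch}
\begin{algorithmic}[1]
\REQUIRE $N,\varepsilon,\delta$; $\rho=1$; one tester for $g_1,\dots,g_m$ with accuracy $\varepsilon$
\FOR{$i=1,\dots,N$}
\REPEAT
\STATE consult the tester; its call, if any, is a non-productive step;
\STATE if it issues a correction $(\varepsilon,\zeta)$, execute $\Step(0,\varepsilon,\zeta)$;
\UNTIL{the tester accepts the current point $x$}
\STATE $x_i:=x$; \ execute $\Step(\nabla f_i(x_i),0,0)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $\varepsilon\in(0,1]$ and assume \eqref{params}. Algorithm \ref{alg:switch} makes at most $B/\varepsilon^2$ non-productive steps, and with probability at least $1-\delta$
$$
\Reg\le5\sqrt N\qquad\text{and}\qquad g(x_i)\le\varepsilon\quad\text{for all }i=1,\dots,N.
$$
For the least admissible $L$ we have $B=O\big(\ln^4(2N/\varepsilon)\,\ln(2Nm/(\varepsilon\delta))\big)$.
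\end{theorem}

\begin{remark}
In the original units the regret is at most $5M\Theta_0\sqrt N$, and the number of non-productive steps is $\tilde O(M^2\Theta_0^2/\varepsilon^2)$. This is $\tilde O(N)$ for $\varepsilon$ of order $N^{-1/2}$. On the unit simplex in $\mathbb R^n$ with the entropy prox-structure, $\Theta_0^2=\ln n$.
\end{remark}

Suppose now that we know a point $\bar x\in Q$ and a number $\sigma\in(0,1]$ with
\begin{equation}\label{slater}
g(\bar x)\le-\sigma .
\end{equation}
For $\varepsilon\le\sigma$, replace the decision in line 6 by $x_i=(1-\varepsilon/\sigma)x+(\varepsilon/\sigma)\bar x$. Convexity and \eqref{shift} yield exact feasibility at a small cost.

\begin{corollary}\label{cor:slater}
Under \eqref{slater}, for $\varepsilon\le\sigma$, at most $B/\varepsilon^2$ non-productive steps ensure, with probability at least $1-\delta$, that all $x_i\in X$ and $\Reg\le5\sqrt N+3N\varepsilon/\sigma$.
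\end{corollary}

Theorem \ref{th:main} also applies to the model of \cite{YuLeeLee}, provided that samples may be stored. There $g_l(x)=\Ex G_l(x,\xi)$ with convex $G_l(\cdot,\xi)$, and one independent sample $\xi$ arrives after each round. In rounds $2^q\le i<2^{q+1}$, run a fresh copy of Algorithm \ref{alg:switch} with horizon $2^q$, failure probability $\delta/\log_2(2N)$, $L=\lceil\log_2(48N)\rceil$ and $\varepsilon=\sqrt{B/2^{q-1}}$. Each call uses a new one of the $2^{q-1}$ samples from the previous block of rounds. If $\varepsilon>1$, omit the tester, since $g\le1$. Adding the regrets of the blocks gives the following.

\begin{corollary}
Suppose that one sample arrives per round, that its values and subgradients obey the bounds in \eqref{oracle} and can be evaluated later, and that the losses are independent of the samples. Then, with probability at least $1-\delta$, we have $\Reg\le18\sqrt N$ and $g(x_i)\le\tilde O(i^{-1/2})$ in every round $i$.
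\end{corollary}

\section{The Case When Non-Productive Steps Are Not Allowed}

Now every call has to be made at a decision. Segment calls then cost regret, and a small $\rho$ limits this cost at the price of more value calls. Calls also cause violations. We therefore use a sequence of testers of increasing precision, each consulted only at points accepted by the previous one (Algorithm \ref{alg:ladder}). In this section $L=\lceil\log_2(96N)\rceil$, so that $B=O(\ln^4(2N)\ln(2Nm/\delta))$. We argue on the event of Lemma \ref{lem:test}.

\begin{algorithm}[t]
\caption{Online Optimization with Noisy Constraints: Productive Steps Only}
\label{alg:ladder}
\begin{algorithmic}[1]
\REQUIRE $N,\delta,\rho$; testers $\mathcal T_0,\dots,\mathcal T_{I-1}$; affine maps $\pi_0,\dots,\pi_I:Q\to Q$
\FOR{$i=1,\dots,N$}
\STATE consult $\mathcal T_0,\mathcal T_1,\dots$ at the current point $x$ until some $\mathcal T_q$ requests a call at a point $y$; if all accept, put $q:=I$ and $y:=x$;
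\STATE $x_i:=\pi_q(y)$; if $q<I$, serve the request with the answer of the oracle at $x_i$;
\STATE execute $\Step(\nabla f_i(x_i),\lambda,\zeta)$, where $(\lambda,\zeta)$ is the correction issued in this round, or $(0,0)$ if there is none;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Small total violation.} Let all $\pi_q$ be the identity, and let $\mathcal T_q$ test $g_1,\dots,g_m$ with accuracy $\varepsilon_q=2^{-q-1}$. Put $\varepsilon=2^{-I}$. The tester $\mathcal T_q$ is consulted only where $g\le2\varepsilon_q$; for $q=0$ this holds because $g\le1$. By convexity, the same bound holds at all its calls. In the remaining rounds $g(x_i)\le\varepsilon$. By Lemma \ref{lem:test} and \eqref{shift},
\begin{align*}
\Viol&\le N\varepsilon+\sum_{q<I}\frac{2\varepsilon_qB}{(\rho\varepsilon_q)^2}\le N\varepsilon+\frac{4B}{\rho^2\varepsilon},\\
\Reg&\le5\sqrt N+\sum_{q<I}\frac{\rho B}{\varepsilon_q^2}\le5\sqrt N+\frac{2\rho B}{\varepsilon^2}.
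\end{align*}
Given $R\in[\sqrt N,N]$, put $\rho=(R/N)^{1/3}$ and $\varepsilon_*=\rho^{-1}\sqrt{B/N}$. Let $I\ge0$ be the largest integer with $2^{-I}\ge\min\{1,\varepsilon_*\}$. Then \eqref{params} holds and $\varepsilon\le2\varepsilon_*$. Moreover, either $I=0$ and both sums are empty, or $\varepsilon\ge\varepsilon_*$. In both cases $\Viol\le6N\varepsilon_*$ and $\Reg\le5\sqrt N+2\rho^3N$. This proves the next result.

\begin{theorem}\label{th:viol}
For every $R\in[\sqrt N,N]$, Algorithm \ref{alg:ladder} with these parameters makes no non-productive steps, and with probability at least $1-\delta$
$$
\Reg\le7R,\qquad \Viol\le6\sqrt B\,N^{5/6}R^{-1/3}.
$$
\end{theorem}

\paragraph{No violation.} Assume \eqref{slater}. As in \cite{Hutchinson}, we shrink the decisions towards $\bar x$. Put
$$
\alpha_q=(1-\sigma/6)^q,\qquad \pi_q(x)=(1-\alpha_q)x+\alpha_q\bar x .
$$
Let $\mathcal T_q$ test $\phi_l=g_l\circ\pi_q+\sigma\alpha_q$ with accuracy $\varepsilon_q=\sigma\alpha_q/2$. These functionals are non-positive on $X$ by convexity. An answer $(\gamma_l,\zeta_l)$ at $\pi_q(y)$ gives the answer $(\gamma_l+\sigma\alpha_q,(1-\alpha_q)\zeta_l)$ for $\phi_l$ at $y$.

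If $\mathcal T_q$ accepts $x$, then $g(\pi_q(x))\le-\sigma\alpha_q/2$. Since $\|\pi_{q+1}(x)-\pi_q(x)\|\le3(\alpha_q-\alpha_{q+1})=\sigma\alpha_q/2$, we get $\pi_{q+1}(x)\in X$. Also $\pi_0(x)=\bar x\in X$. So $\mathcal T_q$ is consulted only at points of the convex set $\pi_q^{-1}(X)$, and its requests lie in that set too. If all testers accept, then $\pi_I(x)\in X$. Hence every decision is feasible.

The distance from a decision to the current point is at most $3\alpha_q$, plus $\rho$ in the case of a segment call. Write $\alpha=\alpha_I$ and take $\rho=\alpha^{1/3}$. For $s=1,2$ we have $\sum_{q<I}\alpha_q^{-s}\le6/(\sigma\alpha^s)$. Therefore
$$
\Reg\le5\sqrt N+3N\alpha+\sum_{q<I}\Big(\frac{3\alpha_qB}{(\rho\varepsilon_q)^2}+\frac{\rho B}{\varepsilon_q^2}\Big)\le5\sqrt N+3N\alpha+\frac{96B}{\sigma^3\alpha^{5/3}} .
$$
Put $\alpha_*=(B/(\sigma^3N))^{3/8}$, and let $I\ge0$ be the least integer with $\alpha_I\le\alpha_*$. If $I=0$, all decisions equal $\bar x$ and $\Reg\le3N\le3N\alpha_*$. Otherwise $\alpha\ge\frac56\alpha_*$, and the display gives $\Reg\le5\sqrt N+134N\alpha_*$. In this case $\alpha_*<1$, so $\sigma>N^{-1/3}$; also $\alpha_*\ge N^{-3/8}$. Hence $\varepsilon_q\ge1/(2N)$ for $q<I$ and $I\le1+\frac94N^{1/3}\ln N$, and \eqref{params} holds. We arrive at the following.

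\begin{theorem}\label{th:safe}
Under \eqref{slater}, Algorithm \ref{alg:ladder} with these parameters makes no non-productive steps, and with probability at least $1-\delta$
$$
x_i\in X\ \text{ for all }i,\qquad \Reg\le140\,B^{3/8}\sigma^{-9/8}N^{5/8}.
$$
\end{theorem}

\section{Optimality for the Case of Many Constraints}

Fix $c=10^{-6}$, an integer $J\ge0$ and $R\in[\sqrt N,cN]$, and put
$$
V_*(R,J)=\frac{N}{\sqrt{J+(NR^2)^{1/3}}}.
$$
Consider any randomized method that makes at most $J$ non-productive steps, whatever answers it receives. We use Assouad's method \cite{Tsybakov}. The rounds are split into blocks, and each block activates a new constraint with an unknown level. Decisions with small loss say little about this level. Learning it takes either non-productive steps or decisions with large loss.

\paragraph{Parameters.} Let
\begin{gather*}
m=\Big\lfloor\frac12\Big(\frac N{128R}\Big)^{2/3}\Big\rfloor,\qquad r=\frac1{\sqrt{2m}},\qquad \ell=\Big\lfloor\frac Nm\Big\rfloor,\qquad \tau=\frac1{32\sqrt{J+\ell}},\\
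\beta=\frac{4\tau}r,\qquad \mu=\frac12\min\Big\{1,\frac{r^3}\tau\Big\},\qquad \nu=\min\Big\{1,\frac\tau{r^3}\Big\},\qquad \Delta=\frac\tau\nu .
\end{gather*}
Then $4\le m\le N^{1/3}$, $m\le\ell\le102(NR^2)^{1/3}$ and $m\ell\ge N/2$. Moreover,
\begin{equation}\label{lbparams}
128R\le Nr^3\le363R,\quad N\tau\ge\frac{V_*}{324},\quad \mu\Delta=\frac{r^3}2,\quad \beta^2r^2(J+\ell)=\frac1{64}.
\end{equation}
From $r^2\le1/8$ and $r^2\ell\ge1/2$ we get $2\beta\le\nu$, and hence $\Delta\le r/8$.

\paragraph{Instances.} Put $K=\lceil2^{11}(N+J)r^{-5}\rceil$. Let $Q$ be the Euclidean unit ball with $d(x)=\frac12\|x\|_2^2$ and coordinates $t_0,\dots,t_m$ and $s_{j,k}$, where $1\le j\le m$ and $1\le k\le K$. Draw independent uniform indices $k_j\in\{1,\dots,K\}$ and bits $\theta_j\in\{0,1\}$. Write $s_j=s_{j,k_j}$.

At each call, independently for each $j$, the oracle draws two independent variables $c_j$ and $\omega_j$. The first equals $r/4$ with probability $\frac12+\theta_j\beta$, and $r/2$ otherwise. The second has density $p(\omega)=\frac32[1-|\omega|]_+^2$. The oracle returns the value and the gradient, with the left derivative in $s_j$, of
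$$
G_j(x)=\frac14\Big([s_j-c_j]_+-\frac{1-\nu}2\big([s_j-\tfrac r4]_++[s_j-\tfrac r2]_+\big)-\nu(t_j+t_0)+\omega_j\Big).
$$
The mean is
$$
g_j(x)=\frac14\Big(\big(\tfrac\nu2+\theta_j\beta\big)[s_j-\tfrac r4]_++\big(\tfrac\nu2-\theta_j\beta\big)[s_j-\tfrac r2]_+-\nu(t_j+t_0)\Big).
$$
It is convex because $2\beta\le\nu$, and \eqref{oracle} holds with $M=\Theta_0=1$.

Block $j$ consists of rounds $(j-1)\ell+1,\dots,j\ell$, including their non-productive steps. Its losses are
$$
f_i(x)=\tfrac12\big([r-s_j]_++\mu(t_j+t_0)\big).
$$
The losses after the last block are zero. Let $u$ have $s_j=r$ and $t_j=5r/8+\theta_j\Delta$ for $1\le j\le m$, and all other coordinates zero. Then $\|u\|_2^2\le2mr^2=1$ and $g(u)=0$.

\paragraph{The cost of a block.} For a decision $x$ in block $j$, put $e=[r-s_j]_+$ and $z=t_j+t_0+e-5r/8$. The slope of $4g_j$ in $s_j$ lies in $[0,\nu]$. Therefore
$$
4g_j(x)\ge\nu(\theta_j\Delta-z),\qquad 2\big(f_i(x)-f_i(u)\big)=(1-\mu)e+\mu(z-\theta_j\Delta).
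$$
Let $C_j$ be the sum of $e/2+\mu|z-\theta_j\Delta|$ over the decisions of block $j$. Using $|y|=y+2[-y]_+$ and $8\mu/\nu=4r^3/\tau$, we obtain
\begin{equation}\label{cost}
2\,\Reg+\frac{4r^3}\tau\Viol\ge\sum_{j=1}^mC_j .
\end{equation}
Note also that $0\le\sum_jC_j\le4N$.

\paragraph{Later blocks are hidden.} Modify the oracle so that, before block $j$, its $j$-th answer is computed as if $s_j=0$. In the modified run, everything observed before block $j$ is independent of $(k_j,\theta_j)$. With the same randomness, the two runs coincide unless, for some $j$, a call made before block $j$ has $s_j>r/4$. A point of $Q$ has at most $16/r^2$ coordinates above $r/4$, and there are at most $N+J$ calls. So the runs differ with probability at most
\begin{equation}\label{couple}
\frac{16(N+J)}{r^2K}\le\frac{r^3}{128}.
\end{equation}

\paragraph{Information about $\theta_j$.} We work with the modified run. Fix the indices $k_1,\dots,k_m$, and compare the laws of one answer in block $j$ under $\theta_j=1$ and $\theta_j=0$. They differ only through $c_j$, so the Kullback--Leibler divergence is at most $4\beta^2$.

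If $s_j>r/2$, the divergence is smaller. The gradient then does not depend on $c_j$, and the value reveals only $\omega_j-c_j$. This variable has density $(\frac12+\theta_j\beta)p_1+(\frac12-\theta_j\beta)p_2$, where $p_1$ and $p_2$ are translates of $p$ at distance $r/4$. Bounding by the $\chi^2$-divergence, we get at most
$$
2\beta^2\!\int\frac{(p_1-p_2)^2}{p_1+p_2}\le4\beta^2\!\int\big(\sqrt{p_1}-\sqrt{p_2}\big)^2\le4\beta^2\Big(\frac r4\Big)^2\!\int\big((\sqrt p)'\big)^2\le\beta^2r^2,
$$
since the last integral equals $3$.

Let $J_j$ be the number of non-productive steps in block $j$, and let $Y_j$ be the number of its decisions with $s_j\le r/2$. Let $\mathbb P_\theta$ be the joint law, given $\theta_j=\theta$, of all indices, the other bits, the randomness of the method and the observations up to the end of block $j$. By the chain rule, and since $\theta_j=1$ with probability $\frac12$,
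$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le8\beta^2\,\Ex(Y_j+J_j)+\ell\beta^2r^2 .
$$
By Pinsker's inequality, the total variation distance satisfies $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le\frac14+\frac12\mathrm{KL}$. A decision with $s_j\le r/2$ has $e\ge r/2$, and always $|z|+|z-\Delta|\ge\Delta$. Hence
\begin{align*}
\Ex C_j&\ge\frac r4\Ex Y_j+\frac{\mu\Delta\ell}2(1-\mathrm{TV})\\
&\ge\frac r4\Ex Y_j+\frac{r^3\ell}4\Big(\frac34-4\beta^2\Ex(Y_j+J_j)-\frac{\ell\beta^2r^2}2\Big).
\end{align*}
By \eqref{lbparams}, the total coefficient of $\Ex Y_j$ is at least $r/4-r/64>0$. Also $4\beta^2J=8m\beta^2r^2J\le m/8$ and $\sum_jJ_j\le J$. Summing over $j$ gives
$$
\sum_j\Ex C_j\ge\frac{r^3\ell}4\Big(\frac{3m}4-\frac m8-\frac m{128}\Big)\ge\frac{Nr^3}{16}.
$$

\paragraph{Conclusion.} By \eqref{couple}, in the true run $\sum_j\Ex C_j\ge Nr^3/32$. So for some fixed indices and bits, the left side of \eqref{cost} has expectation at least $Nr^3/32$. If $\Ex\Reg\le R\le Nr^3/128$ on this instance, then $\Ex\Viol\ge N\tau/256\ge cV_*$.

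Finally, if $R\le cV_*$, then \eqref{lbparams} gives $r^3\le\tau$, so that $\nu=1$. In this case the $G_j$ are convex, and the point with $t_0=1$ has $g=-1/4$ in every instance. We have proved the lower bound.

\begin{theorem}\label{th:lower}
Let $c=10^{-6}$, $J\ge0$ and $\sqrt N\le R\le cN$. There is a family of instances on a Euclidean unit ball of dimension polynomial in $N+J$, with at most $N^{1/3}$ constraints and with losses fixed in advance, such that every method with at most $J$ non-productive steps has, on one of them,
$$
\Ex\Reg>R\qquad\text{or}\qquad \Ex\Viol\ge cV_*(R,J).
$$
If also $R\le cV_*(R,J)$, then all these instances satisfy \eqref{slater} with the same $\bar x$ and $\sigma=1/4$, and the oracle evaluates i.i.d.\ convex functionals.
\end{theorem}

We now compare this with the upper bounds. Take $\delta=1/(N+J)$. The exceptional event then adds at most $3$ to $\Ex\Reg$ and at most $V_*$ to $\Ex\Viol$. If $J\le(NR^2)^{1/3}$, use Theorem \ref{th:viol}. Otherwise use Theorem \ref{th:main} with $L=\lceil\log_2(96(N+J))\rceil$ and $\varepsilon=\sqrt{B/J}$, omitting the tester if $\varepsilon>1$.

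For exact feasibility, use Theorem \ref{th:safe} if $J\le N^{3/4}$. Otherwise use Corollary \ref{cor:slater} with the same $L$ and $\varepsilon$, or take all decisions equal to $\bar x$ if $\varepsilon>\sigma$. Conversely, put $R=cN/\sqrt{J+N^{3/4}}$. Then $R\le N^{5/8}$, and so $R\le cV_*(R,J)\le cN$. A method whose decisions are all feasible with probability at least $1-1/N$ has $\Ex\Viol\le1$. If $R\ge\sqrt N$, Theorem \ref{th:lower} therefore forces $\Ex\Reg>R$ on some instance. If $R<\sqrt N$, we use the classical lower bound $\Omega(\sqrt N)$ for problems without constraints \cite{Hazan}. This gives the final result.

\begin{corollary}\label{cor:minimax}
Let $N\ge2$. Consider methods with at most $J$ non-productive steps, in the worst case over all instances of Section 2, including the dimension and the number of constraints.
\begin{enumerate}
\item Let $\sqrt N\le R\le cN$. Some method has $\Ex\Reg\le10R$ and $\Ex\Viol=\tilde O(V_*(R,J))$. Every method with $\Ex\Reg\le R$ on all instances has $\Ex\Viol\ge cV_*(R,J)$ on some instance.
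\item Fix $\sigma\in(0,1/4]$ and let a point satisfying \eqref{slater} be given. Among methods whose decisions are all feasible with probability at least $1-1/N$, the optimal expected regret is
$$
\tilde\Theta\Big(\sqrt N+\frac N{\sqrt{J+N^{3/4}}}\Big).
$$
\end{enumerate}
\end{corollary}

\begin{remark}
Without non-productive steps, regret $O(\sqrt N)$ costs a violation of order $N^{2/3}$, and exact feasibility costs regret of order $N^{5/8}$, up to logarithms. To make both the regret and the violation $O(\sqrt N)$ one needs $\Omega(N)$ non-productive steps. So the order $N$, obtained in \cite{TSGA} for exact information and non-negative regret, is up to logarithms both necessary and sufficient under noise. We do not claim that the logarithmic factors are sharp, or that the bounds are optimal for a fixed dimension or a fixed number of constraints.
\end{remark}

\end{document}
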